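\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\UU}{\mathcal U}
\newcommand{\q}{\mathbf q}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{pr}{Proposition}[section]
\newtheorem{tm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[pr]{Definition}
\newtheorem{ass}[pr]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Preventing blow-up from an arbitrary control region for the mass-critical focusing nonlinear Schr\"odinger equation on bounded planar domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

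\begin{abstract}
We study the focusing cubic Schr\"odinger equation on a smooth, bounded, connected planar domain, with Dirichlet conditions and an additive internal control. Gagnon and Le Balc'h prevented blow-up for data near particular profiles, with a control region containing the blow-up points. We remove both restrictions. For every datum in $H^2\cap H^1_0$, a smooth open-loop control supported in any prescribed nonempty open set and any prescribed initial time interval produces a global solution. Such a control can in fact steer any datum in $H^2\cap H^1_0$ arbitrarily close to any other, in the $H^{7/10}$ norm. If the linear equation is small-time null-controllable from the control region, we obtain global exact controllability in $H^2\cap H^1_0$ in any time. This hypothesis cannot be omitted: on the disk, with a control region away from the boundary, the data that can be driven to zero along an $H^2$ trajectory form a meagre set.
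\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The mass-critical focusing equation on a planar domain and blow-up}

Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. We consider
\begin{equation}\label{eq:NLS}
\left\{\begin{array}{ll}
i\partial_t\psi+\Delta\psi=-|\psi|^2\psi+v\one_\omega&\text{in }(0,T)\times\Omega,\\
\psi=0&\text{on }(0,T)\times\partial\Omega,\\
\psi(0,\cdot)=\psi_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where the control $v$ is complex-valued. Let $\HH^k$ be the domain of $(-\Delta)^{k/2}$, with $\Delta$ the Dirichlet Laplacian. Thus $\HH^2=H^2(\Omega)\cap H^1_0(\Omega)$, and $\HH^k=H^k_0(\Omega)$ for $1/2<k<3/2$.

For $v=0$, the problem is locally well-posed in $\HH^2$, and solutions may blow up \cite{Kav87}. There are solutions $\phi_\lambda$ that concentrate at finitely many prescribed points \cite{BGT03,God11}, and there is a stable log-log regime \cite{PR07}. The threshold is the mass of the ground state $Q$, the positive radial $H^1$ solution of $-\Delta Q+Q=Q^3$ in $\R^2$.

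\begin{tm}[{\cite{Wei83,BG80}, see \cite[Theorem 1.4]{GLB25}}]\label{tm:small}
If $v=0$, $\psi_0\in\HH^2$ and $\|\psi_0\|_{L^2(\Omega)}<\|Q\|_{L^2(\R^2)}$, then the solution of \eqref{eq:NLS} belongs to $C([0,\infty);\HH^2)$.
\end{tm}

Gagnon and Le Balc'h \cite[Theorem 1.5]{GLB25} constructed a feedback that prevents blow-up when $\psi_0$ is close in $\HH^2$ to $\phi_\lambda(0)$ and $\omega$ contains the blow-up points of $\phi_\lambda$. Under Assumption \ref{ass} below, they also drove these data to zero \cite[Theorem 1.7]{GLB25}. They left open whether blow-up can be prevented, and the solution driven to zero, for arbitrary data, times and control regions. For $\HH^2$ solutions of \eqref{eq:NLS}, we show that the first property always holds and that the second depends on the geometry.

\subsection{Control of arbitrary initial data}

Throughout the paper $\sigma=7/10$. The first result places no condition on $\omega$, or on the size or shape of the datum.

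\begin{tm}\label{tm:main1}
Let $\omega\subset\Omega$ be any nonempty open set. For every $T>0$ and $\psi_0\in\HH^2$, there is $v\in C_c^\infty((0,T)\times\omega)$ such that the solution of \eqref{eq:NLS}, with $v$ extended by zero, belongs to $C([0,\infty);\HH^2)$. The same control works for all data in $\HH^2$ that are close enough to $\psi_0$ in $\HH^\sigma$.
\end{tm}

It follows from global approximate controllability in small time.

\begin{tm}\label{tm:approx}
Let $\omega\subset\Omega$ be any nonempty open set. For all $T,\eta>0$ and $\psi_0,\psi_1\in\HH^2$, there is $v\in C_c^\infty((0,T)\times\omega)$ such that \eqref{eq:NLS} has a solution $\psi\in C([0,T];\HH^2)$ with $\|\psi(T)-\psi_1\|_{\HH^\sigma}<\eta$.
\end{tm}

For exact controllability we use the same hypothesis as \cite{GLB25}.

\begin{ass}\label{ass}
For every $T>0$, every datum in $L^2(\Omega)$ of the Dirichlet problem $i\partial_t\psi+\Delta\psi=v\one_\omega$ can be driven to zero at time $T$ by some $v\in L^2((0,T)\times\omega)$.
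\end{ass}

It holds under the geometric control condition \cite{Leb92}, and in the disk when $\omega$ contains all points of $\Omega$ near some boundary point \cite{ALM16}.

\begin{tm}\label{tm:main2}
Suppose that Assumption \ref{ass} holds. For all $T>0$ and $\psi_0,\psi_1\in\HH^2$, there is $v\in C([0,T];\HH^2)$ such that \eqref{eq:NLS} has a solution $\psi\in C([0,T];\HH^2)$ with $\psi(T)=\psi_1$.
\end{tm}

The last result shows that some hypothesis on $\omega$ is needed here.

\begin{tm}\label{tm:disk}
Let $\Omega$ be the unit disk and let $\overline\omega\subset\Omega$. Consider the set of $\psi_0\in\HH^2$ for which there are $T>0$, $v\in L^1(0,T;L^2(\omega))$ and a solution $\psi\in C([0,T];\HH^2)$ of \eqref{eq:NLS} with $\psi(T)=0$. This set is meagre in $\HH^2$.
\end{tm}

In that situation, every ball around $\phi_\lambda(0)$ contains data that are not null-controllable, even if $\omega$ contains the blow-up points. So Assumption \ref{ass} cannot be omitted from \cite[Theorem 1.7]{GLB25} either.

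\subsection{Comments and related results}

\begin{itemize}
\item \textbf{Earlier results for large data.} Stabilization gives global controllability in a time that depends on the size of the data. See \cite{DGL06} for defocusing equations on compact surfaces under geometric assumptions, and \cite{Lau10} for the interval. Recently, Niu and Xiang \cite{NX26} proved small-time global exact controllability of the cubic equation on the circle, for both signs. There, free solutions are global and every ray crosses $\omega$. Here, the free solution may blow up far from $\omega$, open sets of rays may miss $\omega$, and reflected waves form caustics.

\item \textbf{Origin of the ideas.} Using resonant rectangles of frequencies to create new control directions is due to Sarychev \cite{Sar12}, for controls acting on Fourier modes of $\mathbb T^2$. See \cite{CDS10} for the corresponding geometric optics. Short repeated cycles, in which a fast packet leaves the control region and comes back, are the basis of \cite{NX26} and are a form of Coron's return method \cite{Cor07}. Combining martingale and Strichartz inequalities is standard for stochastic equations \cite{BM14}. The new points here are the spreading of the control region by collisions of three billiard packets, and the random choice of momenta, which averages out their caustics.

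\item \textbf{Scope.} Unlike those of \cite{GLB25}, our controls are open-loop and not explicit, and we do not estimate their cost. We do not treat dimension three. In Theorem \ref{tm:main2} the forcing is $v\one_\omega$, and $v$ itself need not vanish outside $\omega$. It can be chosen to do so if Assumption \ref{ass} holds for a subset of $\omega$ at positive distance from $\Omega\setminus\omega$; see the Appendix.
\end{itemize}

\subsection{Strategy of the proofs}

\textbf{Active sets.} Call an open set $U$ active if controls in $\omega$ can add any $g\in C_c^\infty(U)$ to the state, with arbitrarily small error and in arbitrarily short time. An active set can serve as a control region. The goal is to show that $\Omega$ is active.

\medskip\noindent\textbf{Collisions.} From an active set we send three packets with frequencies $\xi_j/h$, where $\xi_1\perp\xi_3$ and $\xi_2=\xi_1+\xi_3$. Where they meet, the cubic term creates a non-oscillating source. The packets then follow billiard trajectories back to the active set, where they are removed. Poincar\'e recurrence supplies enough such trajectories to enlarge any active disk.

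\medskip\noindent\textbf{Random repetition.} We use packets of amplitude $a$ and repeat the cycle, which lasts a time of order $h$, during a time $a^{-3}$. The source has an effect of order one, while the mean potential created by the packets has an effect of order $1/a$. Near a caustic a packet may have size $h^{-1/2}$, so one cycle could multiply the errors by a fixed factor. Independent random momenta and phases prevent this in mean square. We let $h\to0$ with $a$ large and fixed.

\section{Proof of the main results}

Write $L=i\partial_t+\Delta$, $F(\psi)=|\psi|^2\psi$, $S(t)=e^{it\Delta}$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. On a time interval starting at $t_0$, set
\[
\DD G(t)=i\int_{t_0}^tS(t-t')G(t')\,dt',\qquad\text{so that }L\DD G=-G.
\]
For $0<h<1$, put
\[
|g|_k=\|(1-h^2\Delta)^{k/2}g\|_2,\qquad \|g\|_{H^k_h}=\sum_{|\alpha|\le k}\|(h\partial)^\alpha g\|_2 .
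\]
For $k=1,2$ these norms are equivalent on $\HH^k$, uniformly in $h$. Also $\|g\|_\infty\lesssim h^{-1}|g|_{7/4}$. The notation $A\lesssim h^{c-}$ means $A\le C_\gamma h^{c-\gamma}$ for every $\gamma>0$. A function is \emph{negligible} if all its derivatives, including that of order zero, are $O(h^\infty)$.

\subsection{Useful lemmas}

Blair, Smith and Sogge \cite[Theorem 1.2]{BSS12} proved that, on bounded time intervals,
\[
\|S(t)g\|_{L^pL^q}\lesssim\|g\|_{\HH^{1-2/q-1/p}}\qquad\text{if }p>2,\ q<\infty,\ 3/p+2/q\le1 .
\]
Take $p=13/4$, $q=26$ and $\sigma'\in(9/13,\sigma]$. Then $\sigma'-8/13>2/q$, so the Sobolev embedding gives
\begin{equation}\label{eq:str}
\|S(t)g\|_{L^3L^\infty}\lesssim\|(-\Delta)^{(\sigma'-8/13)/2}S(t)g\|_{L^{13/4}L^{26}}\lesssim\|g\|_{\HH^{\sigma'}} .
\end{equation}
The first inequality holds for any function of $(t,x)$ in place of $S(t)g$. Let $\|w\|_\XX=\sup_t\|w(t)\|_{\HH^\sigma}+\|w\|_{L^3L^\infty}$. Functions in $\XX$ may have jumps in time.

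\begin{lm}\label{lm:stab}
Let $\tau\le M$, and let multiplication by $V(t)$ have norm at most $M$ on $\HH^\sigma$. Suppose that $w^0=Z^0+\DD(F(w^0)+Vw^0)$ on $[0,\tau]$ and $\|w^0\|_\XX\le M$. There are $\eta_0,C>0$, depending only on $M$ and $\Omega$, such that for $\|Z\|_\XX\le\eta_0$ the equation
\[
w=Z^0+Z+\DD(F(w)+Vw)
\]
has a unique solution in $\XX$, and $\|w-w^0\|_\XX\le C\|Z\|_\XX$.
\end{lm}

\begin{proof}
By \eqref{eq:str} and Minkowski's inequality, $\|\DD G\|_\XX\lesssim\|G\|_{L^1\HH^\sigma}$. The product rule in $H^\sigma\cap L^\infty$ gives, on a subinterval $I$,
\begin{equation}\label{eq:Flip}
\|F(w)-F(w')\|_{L^1(I;\HH^\sigma)}\lesssim|I|^{1/3}\big(\|w\|_{\XX(I)}+\|w'\|_{\XX(I)}\big)^2\|w-w'\|_{\XX(I)} .
\end{equation}
Apply the contraction principle to $w-w^0$ on successive subintervals, whose number depends only on $M$.
\end{proof}

We also have
\begin{equation}\label{eq:tame}
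\|F(w)\|_{\HH^2}\lesssim\|w\|_\infty^2\|w\|_{\HH^2}.
\end{equation}
Hence, for a smooth potential and a source in $L^1\HH^2$, a solution in $\XX$ with datum in $\HH^2$ is continuous with values in $\HH^2$. We use this without further comment.

Next, Sogge \cite[Theorem 1.1]{Sog02} proved that the spectral projector of $\sqrt{-\Delta}$ on $[N-1,N+1]$ has norm $O(N^{1/2})$ from $L^2$ to $L^\infty$. Let $\Pi_l=\one_{[l/h,(l+1)/h)}(-\Delta)$ for integers $l\ge0$. Covering its spectrum by such unit bands, and interpolating with $L^2$, we get
\begin{equation}\label{eq:cluster}
\|\Pi_l\|_{L^2\to L^q}\lesssim\big(h^{-1}(1+hl)^{1/2}\big)^{1/2-1/q},\qquad2\le q\le\infty .
\end{equation}
From now on $s=t/h$, and $I$ is the time interval $|s|\le s_0$, for a fixed $s_0$.

\begin{lm}\label{lm:res}
Let $r\in\{4/3,2\}$ and let $E$ lie in a bounded subset of $\R$. Let $G=e^{-isE/h}\widetilde G(s,x)$ be smooth on $I\times\overline\Omega$ and zero near the initial time. Assume that $\|\partial_s^k(h\partial)^\alpha\widetilde G\|_r\lesssim h^{0-}$ for all $k,\alpha$. Then, for all $\alpha$ and $2\le q\le\infty$,
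\[
\sup_I\|(h\partial)^\alpha\DD G\|_q\lesssim h^{1-1/r+1/q-}.
\]
\end{lm}

\begin{proof}
Put $c=1/r-1/q\le3/4$ and write $\widetilde G(s)=\int_{s'<s}\partial_s\widetilde G(s')\,ds'$. Then $\DD G(t)$ is an integral in $s'$ of terms $m(-\Delta)\partial_s\widetilde G(s')$, where $|m(\lambda)|\lesssim\min(h,|\lambda-E/h^2|^{-1})$.

For $l\le C/h$, estimate \eqref{eq:cluster} and its dual give $\|m(-\Delta)\Pi_l\|_{L^r\to L^q}\lesssim h^{1-c}\langle l-E/h\rangle^{-1}$. These bounds sum to $O(h^{1-c}|\log h|)$. If $C$ is large, each remaining dyadic block $\sqrt\lambda\sim N\gtrsim1/h$ contributes $O(N^{2c-2})$ by the Sobolev embedding, and these sum to $O(h^{2-2c})$. This proves the case $\alpha=0$.

The same bound holds for $(h^2\partial_t)^k\DD G=\DD(h^2\partial_t)^kG$. Moreover $h^2\Delta\DD G=-ih^2\partial_t\DD G-h^2G$, and $h^2G$ and its semiclassical derivatives are $O(h^{2-2c-})$ in $L^q$. Elliptic regularity gives the claim for $q<\infty$. The case $q=\infty$ follows from large finite $q$ by the Sobolev embedding.
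\end{proof}

The same commutation shows that $\DD G$ is negligible if $G$ is negligible and vanishes near the initial time. So a function that solves the linear Dirichlet problem up to negligible errors in the equation, on the boundary and near the initial time differs negligibly from the exact solution.

\subsection{Spreading of the control zone}

\begin{df}\label{df:active}
A function $g\in C_c^\infty(\Omega)$ is \emph{admissible} if, for all $\psi_0\in\HH^2$ and $\eta>0$, there are $\tau<\eta$ and $v\in C_c^\infty((0,\tau)\times\omega)$ such that the solution of \eqref{eq:NLS} exists on $[0,\tau]$ and $\|\psi(\tau)-\psi_0-g\|_{\HH^\sigma}<\eta$. An open set $U\subset\Omega$ is \emph{active} if every $g\in C_c^\infty(U)$ is admissible.
\end{df}

\begin{lm}\label{lm:active}
The set $\omega$ is active, and so is the union $\UU$ of all active sets. If $U$ is active, every function that is admissible with $U$ in place of $\omega$ is admissible.
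\end{lm}

\begin{proof}
For $g\in C_c^\infty(\omega)$, take $v=i\tau^{-1}\chi(t/\tau)g$ with $\chi\in C_c^\infty(0,1)$ of integral one. This control is bounded in $L^1\HH^2$, and the local theory gives $\psi(\tau)\to\psi_0+g$ as $\tau\to0$. Sums of admissible functions are admissible, by concatenation. A partition of unity then shows that $\UU$ is active.

Now consider a trajectory with control $v\in C_c^\infty((0,\tau)\times U)$. Replace $v$ by the jumps $g_k=-i\int_{t_{k-1}}^{t_k}v\,dt\in C_c^\infty(U)$ at the points $t_k$ of a partition. The resulting change in the Duhamel term of the control tends to zero in $L^\infty\HH^2$ with the mesh. By Lemma \ref{lm:stab}, the final state changes arbitrarily little. Each jump can be realized by a control in $\omega$, with arbitrarily small error and duration. The finitely many free evolutions between the jumps are continuous in $\HH^\sigma$, again by Lemma \ref{lm:stab}. This proves the last claim.
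\end{proof}

The \emph{ray} from $x_0\in\Omega$ with momentum $\xi\ne0$ is the billiard trajectory with $x(0)=x_0$ and $x'(0)=2\xi$. It \emph{returns to $U$} if it is defined on an interval $[s^-,s^+]$ with $s^-<0<s^+$ and $x(s^\pm)\in U$, and has there finitely many reflections, all transversal and none at the angle $\pi/4$. This condition is open in $(x_0,\xi)$.

\begin{df}\label{df:good}
A point $x_0\in\Omega$ is \emph{good for $U$} if there are nonzero vectors $\xi_1^0\perp\xi_3^0$ with the following properties. The rays $x_j(s)$ from $x_0$ with momenta $\xi_1^0$, $\xi_2^0=\xi_1^0+\xi_3^0$ and $\xi_3^0$ return to $U$, on intervals $[s_j^-,s_j^+]$. Moreover, if $i\ne j$, then $x_i(s)\ne x_j(s)$ for all $s\ne0$ in the intersection of their intervals.
\end{df}

The following proposition is proved in Sections \ref{sec:packets}--\ref{sec:iter}.

\begin{pr}\label{pr:key}
If $U$ is active and $x_0$ is good for $U$, then $x_0\in\UU$.
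\end{pr}

We first show that there are enough good points.

\begin{lm}\label{lm:geom}
Let $U\subset\Omega$ be open.
\begin{enumerate}
\item If $U$ is dense in a neighborhood of $x_0\in\Omega$, then $x_0$ is good for $U$.
\item Let $B\subset U$ and $B'\subset\Omega$ be concentric open disks with radii $r<r'<\sqrt2\,r$. Then good points for $U$ are dense in $B'\setminus\overline B$.
\end{enumerate}
\end{lm}

\begin{proof}
In a small disk centered at $x_0$, the directions of the radii that meet $U$ form a dense open set. So some direction lies in this set together with all its rotations by multiples of $\pi/4$. Three straight rays with $|\xi_1^0|=|\xi_3^0|$ then prove the first part. We turn to the second.

\medskip\noindent\textbf{Step 1: Two orthogonal returning rays.} From any $x_0\in B'\setminus\overline B$, the disk $B$ is seen under an angle greater than $\pi/2$. So, for a nonempty open set of unit vectors $e$, the rays with momenta $e$ and $e^\perp$ both come from $B$ along a straight segment.

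The billiard flow preserves Liouville measure, and almost every trajectory is defined for all times, with locally finitely many reflections, all transversal \cite[Chapter 6]{CFS82}. Trajectories with a reflection that is normal, or at the angle $\pi/4$, also form a null set. By Poincar\'e recurrence, almost every trajectory that has visited $B$ visits it again at arbitrarily late times. Hence every nonempty open subset of $B'\setminus\overline B$ contains a point $x_0$ such that, for some $e$ as above, both rays return to $B$ without normal reflections.

Stop the first ray just after its first entrance into $B$ at a positive time. Let $\Sigma$ be a short piece of its initial segment around $x_0$. No later segment runs along $\Sigma$: in the same direction it would first cross $B$, and the opposite direction would force a normal reflection. So only finitely many points of $\Sigma$ are visited twice. Also, a nonzero normal Jacobi field vanishing at a given reflection point is affine and not identically zero on $\Sigma$. So only finitely many points of $\Sigma$ are conjugate to a reflection point.

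Move $x_0$ slightly along $\Sigma$. We may then assume that the first ray visits $x_0$ only once, and that none of its reflection points is conjugate to $x_0$. The second ray still returns to $B$.

\medskip\noindent\textbf{Step 2: No second meeting.} Take $\xi_1^0=e$ and $\xi_3^0=(\tan\theta)e^\perp$, with $\theta>0$ small. Ray 2 returns to $B$ on the same time interval as ray 1. During that interval ray 3 stays within $O(\theta)$ of $x_0$. It can therefore meet the others only for small $s$, when all three are straight, and hence only at $s=0$.

Let $X(\ell,\theta)$ be the unit-speed trajectory from $x_0$ in the direction $e\cos\theta+e^\perp\sin\theta$. A meeting of rays 1 and 2 means that
\[
X(\ell,0)=X(\ell',\theta),\qquad\ell'=\ell/\cos\theta=\ell+\ell\theta^2/2+O(\theta^4).
\]
Suppose that this happens with $\ell\ne0$ along a sequence $\theta\to0$. We may assume $\ell\to\ell_*$. Then $\ell_*\ne0$, because the rays are straight near $x_0$.

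Assume first that $X(\ell_*,0)\in\Omega$. Taylor's formula at $(\ell,0)$ gives
\[
\theta X_\theta+\tfrac12\theta^2(X_{\theta\theta}+\ell X_\ell)=O(\theta^3),
\]
so $X_\theta=O(\theta)$. The Gauss lemma $X_\theta\cdot X_\ell=0$ persists under reflection, and yields $X_{\theta\theta}\cdot X_\ell=-X_\theta\cdot X_{\ell\theta}=O(\theta)$. The scalar product of the display with $X_\ell$ now gives $\ell=O(\theta)$, a contradiction.

Otherwise $X(\ell_*,0)$ is a reflection point. Since it is not conjugate to $x_0$, the incoming and outgoing branches of $X$ extend to local diffeomorphisms. Their inverses $(\ell_\pm(x),\theta_\pm(x))$ agree on $\partial\Omega$, and $|\ell_+-\ell_-|\gtrsim d(x)$ by transversality. At a meeting point $x$ the two rays are on different branches, by injectivity. Then $\theta=|\theta_+(x)-\theta_-(x)|\lesssim d(x)\lesssim|\ell'-\ell|\lesssim\theta^2$, again a contradiction.
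\end{proof}

\subsection{Three random wave packets}\label{sec:packets}

Fix $U$, $x_0$ and the rays of Definition \ref{df:good}, and take $s_0>\max_j|s_j^\pm|$. The number $\rho>0$ below is small, depending only on this geometry.

We use the standard calculus of compactly microlocalized semiclassical Fourier integral operators and Lagrangian states \cite{GS13,Zwo12}: composition, microlocal inversion, Egorov's theorem and equivalence of phase functions. A function is \emph{concentrated} on a set if its semiclassical wave front set lies within $O(\rho)$ of it. The operator $h^2L=ih\partial_s+h^2\Delta$ is characteristic at the oscillation $e^{i(x\cdot\zeta-sE)/h}$ exactly when $E=|\zeta|^2$. We call $E$ the energy and $\zeta$ the momentum.

\medskip\noindent\textbf{Reflections.} Let $S_0$ be the free Schr\"odinger group on $\R^2$. The trace map $g\mapsto S_0(hs)g|_{\R\times\partial\Omega}$ has the phase $b\cdot\zeta-s|\zeta|^2$, with $b\in\partial\Omega$. The mixed Hessian in $(s,b)$ and $\zeta$ is invertible when $\zeta$ is transversal to $\partial\Omega$. Near a transversal reflection, the trace map thus defines elliptic Fourier integral operators $T_-$ and $T_+$ of order zero, acting near the incoming and the outgoing line. Both lines are sent to the same point of $T^*(\R\times\partial\Omega)$.

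The operator $R=-T_+^{-1}T_-$ produces the outgoing wave whose trace cancels that of the incoming wave. Its canonical transformation is the billiard reflection. It commutes microlocally with $h^2\Delta$, because $T_\pm$ intertwine $h^2\Delta$ and $-ih\partial_s$.

\medskip\noindent\textbf{The packets.} Write $\xi_3^0=\lambda(\xi_1^0)^\perp$. Let $\xi_1$ be random, with a smooth density compactly supported in $B(\xi_1^0,\rho)$, and set
\[
\xi_3=\lambda\xi_1^\perp,\qquad\xi_2=\xi_1+\xi_3,\qquad E_j=|\xi_j|^2 .
\]
Each $\xi_j$ has a smooth compactly supported density, and $E_2=E_1+E_3$. Choose $A_j\in C_c^\infty(B(x_0,\rho))$.

For each $j$, start from $g_0=A_je^{i\xi_j\cdot x/h}$. Applying the reflection operators along ray $j$, or their inverses for negative times, gives one free wave $S_0(hs)g_m$ for each segment of the ray. Put
\[
W_j=\kappa_j(s)\sum_m\chi_m(s)S_0(hs)g_m .
\]
Here $\chi_m=1$ near the time interval of the $m$-th segment and is supported in a slightly larger interval. Thus, near a reflection, $\chi_m'\ne0$ only when the wave is outside $\overline\Omega$. The cutoff $\kappa_j\in C_c^\infty(s_j^-,s_j^+)$ equals one except near the endpoints, where the ray lies in $U$. After a negligible correction, $W_j=0$ on $\partial\Omega$. In $\Omega$, the function $LW_j$ is a negligible term plus a function in $C_c^\infty(\mathring I\times U)$.

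Near $s=0$ we have, with a remainder that is $O(h)$ in $C^\infty$,
\begin{equation}\label{eq:wkb}
W_j=e^{i(\xi_j\cdot x-sE_j)/h}\big(A_j(x-2s\xi_j)+O(h)\big).
\end{equation}
The rays meet only at $s=0$. So a product containing two distinct packets is negligible in $I\times\Omega$ outside an $O(\rho)$-neighborhood of $(0,x_0)$, and is described there by \eqref{eq:wkb}.

For a large fixed integer $M$, define
\[
W^*(x)=\sup_s\sum_j\sum_{k+|\alpha|\le M}\big|\partial_s^k(h\partial)^\alpha(e^{isE_j/h}W_j)\big|,\qquad V_0=\E\sum_j|W_j|^2 .
\]

\begin{lm}\label{lm:packets}
Uniformly in $\xi_1$ and in $x\in\Omega$,
\begin{equation}\label{eq:Wstar}
\|W^*\|_\infty\lesssim h^{-1/2},\qquad\|W^*\|_4\lesssim h^{0-},\qquad\E\,W^*(x)^2\lesssim1 .
\end{equation}
Moreover $|\partial_x^\alpha V_0|\lesssim(h+d(x))^{-|\alpha|}$ for $|\alpha|\le2$.
\end{lm}

\begin{proof}
Up to negligible terms, differentiating $e^{isE_j/h}S_0(hs)g_m$ in $s$ replaces $A_j$ by $i(2i\xi_j\cdot\nabla+h\Delta)A_j$. By the Sobolev embedding in $s$, it therefore suffices to prove \eqref{eq:Wstar} for $f_m=(h\partial)^\alpha S_0(hs)g_m$ at fixed $s$, allowing amplitudes $A(x,\xi_j;h)$ bounded in $C_c^\infty$.

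\medskip\noindent\textbf{Step 1: Bounds for fixed momentum.} The function $f_m$ is a Lagrangian state of order zero. Its Lagrangian lies in $\{|\zeta|^2=E_j\}$, so it is a one-parameter family of lines. Locally there are two cases. If it projects diffeomorphically to $x$-space, the state is bounded. Otherwise the direction $\theta$ is a parameter for the lines, and the state has the form
\[
h^{-1/2}\int e^{i(x\cdot\zeta(\theta)-\varphi(\theta))/h}c(x,\theta;h)\,d\theta,\qquad\zeta(\theta)=\sqrt{E_j}(\cos\theta,\sin\theta),
\]
with $c$ bounded in $C_c^\infty$. This is $O(h^{-1/2})$.

For the $L^4$ norm we follow the classical restriction argument for the circle \cite{Zyg74}. After integration in $x$, the fourth power of the norm is bounded by
\[
Ch^{-2}\int\big\langle(\zeta(\theta_1)+\zeta(\theta_2)-\zeta(\theta_3)-\zeta(\theta_4))/h\big\rangle^{-3}\,d\theta_1\cdots d\theta_4 .
\]
The image of $d\theta_1d\theta_2$ under $y=\zeta(\theta_1)+\zeta(\theta_2)$ has density $C|y|^{-1}(4E_j-|y|^2)_+^{-1/2}$. This lies in $L^r$ for every $r<2$, so Young's inequality bounds the display by $h^{0-}$. All these bounds are uniform in $(s,\xi_1)$ by compactness.

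\medskip\noindent\textbf{Step 2: Averages.} If $p_j$ is the density of $\xi_j$, then
\[
\E\,g_0(x)\overline{g_0(y)}=\int e^{i(x-y)\cdot\zeta/h}A(x,\zeta)\overline{A(y,\zeta)}\,p_j(\zeta)\,d\zeta .
\]
This is $h^2$ times the kernel of a compactly microlocalized pseudodifferential operator of order zero. By Egorov's theorem, so is $\E f_m(x)\overline{f_m(y)}$. Hence $\E|f_m|^2$ is bounded in $C^\infty$. This completes \eqref{eq:Wstar} and bounds the diagonal terms of $V_0$.

It remains to bound the cross terms $\E f_m\overline{f_{m-1}}$, with $\alpha=0$, near a reflection. Here $\E f_m(x)\overline{f_{m-1}(y)}$ is $h^2$ times the kernel of a Fourier integral operator of order zero associated with
\[
(b+r\zeta,\zeta)\longmapsto(b+r\zeta',\zeta'),
\]
where $b\in\partial\Omega$, $r$ is small, and $\zeta'$ is the reflection of $\zeta$ at $b$. By transversality, $x=b+r\zeta'$ and $\zeta$ are coordinates on the graph of this map. So the cross term has the form
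\[
\int e^{i(\varphi(x,\zeta)-x\cdot\zeta)/h}c(s,x,\zeta;h)\,d\zeta,\qquad\nabla_\zeta\varphi-x=r(\zeta-\zeta'),
\]
with $c$ bounded in $C_c^\infty$. In $\Omega$, the last vector is $d(x)$ times a smooth nonvanishing vector. Integration by parts in $\zeta$ bounds the $x$-derivatives of order $k\le2$ by $Ch^{-k}\langle d(x)/h\rangle^{-2}$.
\end{proof}

Let $\vartheta$ be uniformly distributed on $(\R/2\pi\mathbb Z)^2$ and independent of $\xi_1$. Set $\q_1=(1,0)$, $\q_2=(1,1)$ and $\q_3=(0,1)$. For $a\ge1$, define
\[
W=a\sum_{j=1}^3e^{i\q_j\cdot\vartheta}W_j,\qquad V=2a^2V_0,\qquad f=2a^3\,\E\big(W_1\overline{W_2}W_3\big).
\]
For every deterministic function $u$, averaging first in $\vartheta$ gives
\begin{equation}\label{eq:mean}
\E F(u+W)=F(u)+Vu+f .
\end{equation}
Constants may now depend on $a$, the $A_j$ and the law of $\xi_1$. They never depend on $h$ or on the values of $(\xi_1,\vartheta)$.

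Put $\mu=h^{0.24}$. For a source written as $G=Wg+\overline Wg'$, set $[G]_k=\|g\|_{L^2H^k_h}+\|g'\|_{L^2H^k_h}$.

\begin{lm}\label{lm:smooth}
On $I$, and on its initial subintervals,
\begin{align}
\|G\|_{L^1H^2_h}\lesssim[G]_2,\qquad\sup_t|\DD G|_{7/4}&\lesssim\mu[G]_2,\label{eq:K1}\\
\|\E G\|_{L^1H^k_h}&\lesssim h^{1/2}\big(\E[G]_k^2\big)^{1/2},\qquad k=1,2,\label{eq:K2}\\
\sum_{|\alpha|\le1}\|W^*(h\partial)^\alpha\DD H\|_{L^2L^2}&\lesssim\mu\|H\|_{L^1H^2_h},\qquad H\in L^1\HH^2.\label{eq:K3}
\end{align}
\end{lm}

\begin{proof}
The first bound in \eqref{eq:K1}, and \eqref{eq:K2}, follow from \eqref{eq:Wstar}, $|I|\lesssim h$ and the Cauchy--Schwarz inequality.

Choose a Schwartz function $\chi$ with compactly supported Fourier transform and $|\chi|\ge1$ on $[-s_0,s_0]$. For fixed $x$, the time Fourier supports of the functions $\chi(t/h)S(t)\Pi_lg(x)$ have bounded overlap. Plancherel's theorem in $t$, H\"older's inequality in $x$ and \eqref{eq:cluster} give
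\[
\|W^*S(t)g\|_{L^2(I\times\Omega)}^2\lesssim h\|W^*\|_4^2\sum_lh^{-1/2}(1+hl)^{1/4}\|\Pi_lg\|_2^2\lesssim\mu^2|g|_{1/4}^2 .
\]
Since $G$ vanishes on $\partial\Omega$ and
\[
|(1-h^2\Delta)G|\lesssim W^*\sum_{|\alpha|\le2}\big(|(h\partial)^\alpha g|+|(h\partial)^\alpha g'|\big),
\]
the dual estimate gives the second bound in \eqref{eq:K1}.

For $k$ vanishing on $\partial\Omega$ we have $\|h\nabla k\|_4^2\lesssim\|k\|_4\|h^2\Delta k\|_4$. The same argument therefore gives $\|W^*h\nabla S(t)g\|_{L^2(I\times\Omega)}\lesssim\mu|g|_{5/4}$. Minkowski's inequality yields \eqref{eq:K3}.
\end{proof}

\subsection{The first nonlinear corrector and the control}

Let $u\in C_c^\infty(\Omega)$ be deterministic, possibly depending on $h$, with
\begin{equation}\label{eq:u}
\operatorname{supp}u\subset\{d\ge h^{1/2}\},\qquad|\partial^\alpha u|\le C_\alpha h^{-|\alpha|/2}\quad\text{for all }\alpha .
\end{equation}

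\begin{lm}\label{lm:corr}
There are a random $v\in C_c^\infty(\mathring I\times U)$ and a random smooth function $Y$, zero on $\partial\Omega$ and at the initial time, such that
\begin{equation}\label{eq:corr}
L(W+Y)+F(u+W)-\E F(u+W)=v .
\end{equation}
Throughout $I$,
\begin{align}
\|(h\partial)^\alpha Y\|_q&\lesssim h^{1/4+1/q-},\qquad|\alpha|\le2,\quad2\le q\le\infty,\label{eq:Y1}\\
\big\|\E(2|W|^2Y+W^2\overline Y)\big\|_{H^2_h}&\lesssim h^{3/4-}.\label{eq:Y2}
\end{align}
At the final time, $\E Y$ is negligible and
\begin{equation}\label{eq:Y3}
\|Y\|_2\lesssim h^{1-},\qquad\|\Delta Y\|_2\lesssim h^{0-}.
\end{equation}
\end{lm}

\begin{proof}
Expand
\[
F(u+W)-\E F(u+W)=\sum_{\q}e^{i\q\cdot\vartheta}G_\q,
\]
a finite sum over $\q=(q',q'')\in\mathbb Z^2$. By \eqref{eq:Wstar}, each $G_\q$ satisfies the hypotheses of Lemma \ref{lm:res} with $r=4/3$ and energy $E_\q=q'E_1+q''E_3$. All monomials other than $a^3|W_j|^2W_j$ satisfy them also with $r=2$. Indeed, they contain either at most two packet factors, or two distinct packets.

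\medskip\noindent\textbf{Step 1: Frequencies of the monomials with $\q\ne0$.} By \eqref{eq:u}, multiplication by $u$ or $\overline u$ does not enlarge semiclassical wave front sets.

A monomial with two distinct packets is concentrated at $(0,x_0)$, with momentum $\zeta=q'\xi_1+q''\xi_3$. By orthogonality,
\[
|\zeta|^2-E_\q=q'(q'-1)E_1+q''(q''-1)E_3 .
\]
So it is noncharacteristic unless $\q$ is one of the $\q_j$. In that case it is concentrated on ray $j$.

Now consider monomials containing only packet $j$. Let $\zeta^\pm$ denote its momenta, two of which are present near a reflection.
\begin{itemize}
\item The term $\overline{W_j}u^2$ has negative energy, so it is noncharacteristic.
\item The term $W_j^2\overline u$ has energy $2E_j$ and momenta near $2\zeta^\pm$ or $\zeta^++\zeta^-$. It is noncharacteristic, because excluding the angle $\pi/4$ gives $\zeta^+\cdot\zeta^-\ne0$.
\item The terms $|u|^2W_j$ and $|W_j|^2W_j$ have $\q=\q_j$. They are concentrated on the slightly prolonged segments of ray $j$, except for contributions at the reflections with momenta near $2\zeta^\pm-\zeta^\mp$. These are noncharacteristic, since $|2\zeta^\pm-\zeta^\mp|^2=E_j+2|\zeta^+-\zeta^-|^2$. They have the same tangential component as $\zeta^\pm$.
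\end{itemize}

\medskip\noindent\textbf{Step 2: Nonresonant terms leave nothing behind.} Let $\q\notin\{0,\q_1,\q_2,\q_3\}$. Then $G_\q$ is noncharacteristic, and it is negligible within distance $h^{1/2}$ of $\partial\Omega$. Invert $h^2L$ in $\R^3$ by a smooth, compactly supported semiclassical Fourier multiplier. This is a convolution in $(s,x)$ with a Schwartz kernel at scale $h$. The resulting approximate solution is therefore negligible on $\partial\Omega$ and near both ends of $I$. Hence $\DD G_\q$ is negligible at the final time.

\medskip\noindent\textbf{Step 3: Resonant terms follow the rays.} Split $G_{\q_j}$ microlocally into a noncharacteristic part and one part for each prolonged segment of ray $j$. Solve for the first part as in Step 2. For each other part, use the forward Duhamel formula in $\R^2$. The solution is concentrated on the same line, and we cut it off in time once it has left $\overline\Omega$.

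By Step 1, the boundary traces of all these solutions are concentrated at the points of $T^*(\R\times\partial\Omega)$ given by the reflections of ray $j$. Such a trace $b$ is cancelled by the outgoing wave $-S_0(hs)T_+^{-1}b$. We switch this wave on while it is still outside $\overline\Omega$, and continue it through the later reflections as in Section \ref{sec:packets}.

This finite construction solves the Dirichlet problem up to negligible errors for $s\le s_j^+$. So, for these times, $\DD G_{\q_j}$ is negligible outside an $O(\rho)$-neighborhood of $x_j(s)$.

\medskip\noindent\textbf{Step 4: Definition and estimates.} Let $\widetilde\kappa_{\q_j}(s)$ be smooth, equal to one until after $\operatorname{supp}\kappa_j$, and zero for $s\ge s_j^+$. Its derivative is supported at times when ray $j$ lies in $U$. Set $\widetilde\kappa_\q=1$ for the other indices, and
\[
Y=\sum_\q e^{i\q\cdot\vartheta}\,\widetilde\kappa_\q\,\DD G_\q .
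\]
By Step 3, \eqref{eq:corr} holds for some $v\in C_c^\infty(\mathring I\times U)$, up to a negligible error. Adding the Duhamel integral of that error to $Y$ makes the identity exact. Lemma \ref{lm:res} with $r=4/3$ gives \eqref{eq:Y1}.

For \eqref{eq:Y2}, write $Y=Y'+Y''$, where $Y'$ comes from the monomials $a^3|W_j|^2W_j$. Lemma \ref{lm:res} with $r=2$ gives $\|(h\partial)^\alpha Y''\|_4\lesssim h^{3/4-}$. The contribution of $Y''$ is then bounded by means of
\[
\|\E((W^*)^2|g|)\|_2\lesssim\big(\E\|W^*g\|_2^2\big)^{1/2}\lesssim h^{0-}\big(\E\|g\|_4^2\big)^{1/2}.
\]
The function $Y'$ carries only the phases $e^{i\q_j\cdot\vartheta}$. In its contribution, the average in $\vartheta$ thus keeps only terms with three different indices. These contain two distinct packets, whose product is bounded together with its semiclassical derivatives. Since $\|Y'\|_{H^2_h}\lesssim h^{3/4-}$, we obtain \eqref{eq:Y2}.

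At the final time, $Y-\DD G_0$ is negligible. We have $\E G_0=0$, $\|G_0\|_{L^1L^2}\lesssim h^{1-}$ and $\|\partial_tG_0\|_{L^1L^2}\lesssim h^{0-}$. As $\Delta\DD G_0=-i\DD\partial_tG_0$ at that time, the remaining claims follow.
\end{proof}

\subsection{Estimation of the solution over one cycle}

We compare the controlled equation with the averaged equation
\begin{equation}\label{eq:avg}
Lw+F(w)+Vw+f=0 .
\end{equation}

\begin{pr}\label{pr:cycle}
Let $w\in C(I;\HH^2)$ be a deterministic solution of \eqref{eq:avg}, and let $u$ satisfy \eqref{eq:u}. Assume that
\[
\sup_I|w-u|_2\lesssim\varepsilon,\qquad h^{0.495}\le\varepsilon\lesssim h^{0.49},\qquad\beta:=\int_I(1+\|w\|_\infty)^2dt\lesssim h^{1/3}.
\]
Let $v$ be given by Lemma \ref{lm:corr}. For small $h$, the solution of $L\psi+F(\psi)=v$ with the same initial value as $w$ exists in $C(I;\HH^2)$. The final value $J$ of $\psi-w$ satisfies
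\begin{equation}\label{eq:J}
\E|J|_2^2\lesssim\beta\varepsilon^2,\qquad|\E J|_2\lesssim\beta\varepsilon,\qquad\E\|J\|_{\HH^\sigma}^2+\|\E J\|_{\HH^\sigma}\lesssim h^{0.02}\beta .
\end{equation}
\end{pr}

\begin{proof}
\textbf{Step 1: Ansatz.} Put $z=w-u$ and write $\psi=w+W+\Phi$, with $\Phi=Y+y$. By \eqref{eq:mean}, \eqref{eq:corr} and \eqref{eq:avg},
\[
y=\DD\big(\NN_0-\E\NN_0+\NN_1(Y)+\NN_1(y)+\NN_2+\NN_3\big),
\]
where
\begin{align*}
\NN_0&=2|W|^2z+W^2\overline z+2W(|w|^2-|u|^2)+\overline W(w^2-u^2),\qquad\E\NN_0=Vz,\\
\NN_1(g)&=2|W|^2g+W^2\overline g,\\
\NN_2&=2W(|w+\Phi|^2-|w|^2)+\overline W((w+\Phi)^2-w^2),\\
\NN_3&=F(w+\Phi)-F(w).
\end{align*}
All these terms vanish on $\partial\Omega$. Define the random quantity
\[
\Theta=\beta^{1/2}\varepsilon+\sum_{|\alpha|\le2}\|W^*(h\partial)^\alpha z\|_{L^2(I\times\Omega)} .
\]
Since $\beta\gtrsim h$ and $z$ is deterministic, \eqref{eq:Wstar} gives
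\begin{equation}\label{eq:Theta}
h^{0.995}\lesssim\Theta\lesssim\varepsilon,\qquad\E\Theta^2\lesssim\beta\varepsilon^2,\qquad\E\Theta\lesssim\Theta .
\end{equation}
Let $m=1+\|w\|_\infty$. The semiclassical derivatives of $u$ are bounded, so the tame product estimate for $z$ gives
\begin{equation}\label{eq:prod}
\|wg\|_{H^k_h}\lesssim m\|g\|_{H^k_h}+\varepsilon\|g\|_\infty,\qquad k=1,2.
\end{equation}
Using also \eqref{eq:Wstar}, and \eqref{eq:Y1} with $q=4$, we get
\begin{equation}\label{eq:lin}
[\NN_0]_2\lesssim\Theta,\quad[\NN_1(Y)]_2\lesssim h^{1-}\lesssim\Theta,\quad[\NN_1(y)]_2\lesssim\sup_t|y|_2,\quad|\NN_1(y)|_2\lesssim h^{-1}|y|_2 .
\end{equation}
Taking expectations in \eqref{eq:K1} shows that $\E\NN_0$ obeys the same two bounds as $\NN_0$.

\medskip\noindent\textbf{Step 2: Bounds for each realization.} We claim that, for a large constant $\Lambda$ and small $h$,
\begin{equation}\label{eq:boot}
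|y|_2\le\Lambda\Theta,\qquad|y|_{7/4}\le\Lambda\mu\Theta\qquad\text{on }I.
\end{equation}
Assume this on an initial subinterval. Constants in the next four displays may depend on $\Lambda$. By \eqref{eq:Y1} and \eqref{eq:Theta},
\[
|\Phi|_2\lesssim\mu\varepsilon+\Theta\lesssim\varepsilon,\qquad|\Phi|_1\lesssim\mu\varepsilon,\qquad\|\Phi\|_\infty\lesssim h^{-0.76}\Theta .
\]
From \eqref{eq:prod} we get $[\NN_2]_k\lesssim\beta^{1/2}\sup_t|\Phi|_k+h^{1/2}\varepsilon\sup_t\|\Phi\|_\infty$. Therefore
\begin{equation}\label{eq:N2}
[\NN_2]_2\lesssim h^{1/6}\Theta,\qquad[\NN_2]_1\lesssim h^{0.23}\Theta .
\end{equation}
Likewise $|\NN_3|_k\lesssim m^2|\Phi|_k+\varepsilon m\|\Phi\|_\infty+\varepsilon\|\Phi\|_\infty^2$. Integration in time gives
\begin{equation}\label{eq:N3}
\|\NN_3\|_{L^1H^k_h}\lesssim\beta\sup_t|\Phi|_k+h^{-0.26}\beta^{1/2}\varepsilon\Theta+h^{-0.03}\Theta^2 .
\end{equation}
Since $\beta\mu\varepsilon\le\beta^{1/2}\mu\Theta$, it follows that
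\[
\|\NN_3\|_{L^1H^2_h}\lesssim h^{1/3}\Theta=o(\mu\Theta).
\]

For small $h$, the terms $\NN_2$ and $\NN_3$ thus contribute at most $\Theta$ to $|y|_2$, and at most $\mu\Theta$ to $|y|_{7/4}$. By \eqref{eq:K1} and \eqref{eq:lin},
\[
|y(t)|_2\le C\Theta+Ch^{-1}\int^t|y|_2\,dt',
\]
with $C$ independent of $\Lambda$. As $|I|\lesssim h$, Gronwall's inequality gives $|y|_2\le C_1\Theta$. Then \eqref{eq:K1} gives $|y|_{7/4}\le C_2\mu\Theta$. The constants $C_1,C_2$ do not depend on $\Lambda$. Taking $\Lambda>\max(C_1,C_2)$, a continuity argument proves existence on $I$ and \eqref{eq:boot}.

The full source of $y$ is now $O(\Theta)$ in $L^1H^2_h$. So \eqref{eq:K3} yields
\begin{equation}\label{eq:N1}
[\NN_1(y)]_1\lesssim\mu\Theta .
\end{equation}

\medskip\noindent\textbf{Step 3: Second moments.} At the final time $W=0$, so $J=Y+y$. By \eqref{eq:Y3}, at that time $|Y|_2^2\lesssim h^{2-}\lesssim\beta\varepsilon^2$ and $\|Y\|_{\HH^\sigma}^2\lesssim h^{1.3-}\lesssim h^{0.02}\beta$. By \eqref{eq:Theta} and \eqref{eq:boot},
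\[
\E|y|_2^2\lesssim\beta\varepsilon^2,\qquad\E\|y\|_{\HH^\sigma}^2\lesssim h^{-1.4}\mu^2\beta\varepsilon^2\lesssim h^{0.06}\beta .
\]

\medskip\noindent\textbf{Step 4: Means.} The term $\NN_0-\E\NN_0$ has mean zero. By \eqref{eq:Y2},
\[
\|\E\NN_1(Y)\|_{L^1H^2_h}\lesssim h^{7/4-}\lesssim\mu\beta\varepsilon .
\]
For $\NN_1(y)$ and $\NN_2$, apply \eqref{eq:K2} to \eqref{eq:lin}, \eqref{eq:N2} and \eqref{eq:N1}, noting that $h^{1/2}(\E\Theta^2)^{1/2}\lesssim\beta\varepsilon$. For $\NN_3$, take the expectation of \eqref{eq:N3}. Its last two terms contribute at most $Ch^{-0.26}\beta\varepsilon^2\lesssim h^{0.23}\beta\varepsilon$. Altogether,
\[
|\E y|_2\lesssim\beta\varepsilon,\qquad|\E y|_1\lesssim h^{0.23}\beta\varepsilon .
\]
Thus $\|\E y\|_{\HH^\sigma}\lesssim h^{-0.7+0.23+0.49}\beta=h^{0.02}\beta$. Since $\E Y$ is negligible at the final time, \eqref{eq:J} follows.
\end{proof}

\subsection{Repetition of the cycle: proof of Proposition \ref{pr:key}}\label{sec:iter}

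\textbf{Step 1: The functions produced by a collision.} Set
\[
\Gamma(x)=2\,\E\int_\R A_1(x-2s\xi_1)\overline{A_2(x-2s\xi_2)}A_3(x-2s\xi_3)\,ds .
\]
Such functions approximate, in $C_c^\infty(\Omega)$, every $g\in C_c^\infty(B(x_0,\rho'))$, provided $\rho'$ is small compared with $\rho$. To see this, use the coordinates $x=x_0+y_1\xi_1^0+y_3\xi_3^0$. Fix $\chi\in C_c^\infty(B(x_0,\rho))$ equal to one near $x_0$, and take
\[
A_1=\alpha(y_1)\chi,\qquad A_2=\chi,\qquad A_3(y_1,y_3)=g(y_1,y_3+y_1),
\]
where $\alpha$ is a narrow bump function of integral one. As the law of $\xi_1$ concentrates at $\xi_1^0$, the function $\Gamma$ tends to $\int\alpha(r)g(y_1,y_3+r)\,dr$. This in turn tends to $g$ as $\alpha$ concentrates at zero.

Admissibility is preserved by $\HH^\sigma$ limits within $C_c^\infty(\Omega)$. So it suffices to prove that $i\Gamma/(2s_0)$ is admissible, for fixed amplitudes and a fixed law. By Lemma \ref{lm:active}, we may use controls in $U$. Fix $\psi_0\in\HH^2$.

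\medskip\noindent\textbf{Step 2: The averaged trajectory.} Let $\tau=a^{-3}$ and $h=\tau/(2s_0N)$, where $N$ is a large integer. Put $t_n=n\tau/N$. Identify each $I_n=[t_n,t_{n+1}]$ with $I$, and extend $V$ and $f$ periodically. Let $w^0$ solve \eqref{eq:avg} with $w^0(0)=\psi_0$. In this step the constants are independent of $a$.

By Lemma \ref{lm:packets} and Hardy's inequalities, multiplication by $V_0$ is bounded on $L^2$ and on $H^2_0$, uniformly in $h$. By interpolation it is uniformly bounded on $\HH^\sigma$ and on the algebra $\HH^{5/4}$. On these spaces the operator norm of $V$ has integral $O(1/a)$ over $[0,\tau]$. By \eqref{eq:wkb}, $a^{-3}f$ is bounded in $\HH^2$ and $\int_0^\tau f\,dt=\Gamma/(2s_0)+O(h)$.

For large $a$, the contraction principle therefore shows that $w^0$ exists on $[0,\tau]$ and is uniformly bounded in $\HH^{5/4}$. Duhamel's formula gives
\begin{equation}\label{eq:w0}
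\|w^0(\tau)-\psi_0-i\Gamma/(2s_0)\|_{\HH^\sigma}\lesssim a^{-1}+h .
\end{equation}
We now fix a large $a$.

Let $u_n$ be the convolution of $\one_{\{d>2\sqrt h\}}w^0(t_n)$ with a standard mollifier supported in $B(0,\sqrt h)$. Since $w^0$ is bounded in $H^1_0\cap L^\infty$, the $u_n$ satisfy \eqref{eq:u} uniformly. Hardy's inequality and the equation give
\begin{equation}\label{eq:un}
\|w^0(t)-u_n\|_2\lesssim h^{1/2},\qquad t\in I_n .
\end{equation}

\medskip\noindent\textbf{Step 3: The random trajectory.} Fix $\eta\le\eta_0$, where $\eta_0$ is given by Lemma \ref{lm:stab} for $w^0$ and does not depend on $h$. We build $\psi$ cycle by cycle, with independent copies of $(\xi_1,\vartheta)$. Suppose that it is defined up to $t_n$, and let $J_1,\dots,J_n$ be the errors of Proposition \ref{pr:cycle} in the first $n$ cycles. Set
\[
Z_n(t)=\sum_{j=1}^n\one_{\{t\ge t_j\}}S(t-t_j)J_j,\qquad X_n=\big(\psi(t_n)-w^0(t_n),\,h^2\Delta\psi(t_n)\big)\in L^2\times L^2 .
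\]
Stop at the first index $n=\nu$ for which
\begin{equation}\label{eq:stop}
\|Z_n\|_\XX>\eta,\qquad\text{or}\qquad\|X_n\|>h^{0.49},\qquad\text{or}\qquad n=N .
\end{equation}

Let $n<\nu$. Lemma \ref{lm:stab} with $Z=Z_n$ gives a function $w$ on $[0,\tau]$ with $\|w-w^0\|_\XX\le C\eta$. It solves \eqref{eq:avg}, apart from the jumps $J_j$ at the times $t_j$, $j\le n$. By induction and uniqueness, it extends the functions used in the earlier cycles, and $w(t_n)=\psi(t_n)$. The numbers $\beta_j=\int_{I_j}(1+\|w\|_\infty)^2dt$ satisfy, by H\"older's inequality,
\begin{equation}\label{eq:beta}
\beta_n\lesssim h^{1/3},\qquad\sum_{j\le n}\beta_j\lesssim1 .
\end{equation}

On $I_n$, let $X(t)=(w-w^0,h^2\Delta w)$. By \eqref{eq:u} and \eqref{eq:un},
\[
|w-u_n|_2+h\|\nabla w\|_2\lesssim\|X\|+h^{1/2}.
\]
Lemma \ref{lm:packets} and Hardy's inequality give $h^2\|\Delta(Vw)\|_2\lesssim h^2\|\Delta w\|_2+h\|\nabla w\|_2$. With \eqref{eq:tame} and the boundedness of $w^0$, we obtain
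\[
\|LX\|\lesssim(1+\|w\|_\infty)^2\big(\|X\|+h^{1/2}\big).
\]
Put $\varepsilon_n=\|X_n\|+h^{0.495}$. Gronwall's inequality yields
\begin{equation}\label{eq:X}
\sup_{I_n}\|X\|\le\|X_n\|+C\beta_n\varepsilon_n .
\end{equation}
Conditionally on the first $n$ cycles, $w$ is deterministic. So Proposition \ref{pr:cycle} applies to $w$, $u_n$ and $\varepsilon_n$, with constants independent of $n$. It defines the control and $\psi$ on $I_n$, and the error $J_{n+1}$. We set $J_j=0$ for $j>\nu$.

\medskip\noindent\textbf{Step 4: With high probability, neither threshold is crossed.} Let $\E_n$ be the expectation conditional on the first $n$ cycles. For $n<\nu$ we have $X_{n+1}=X(t_{n+1})+(J_{n+1},h^2\Delta J_{n+1})$. Expanding the square and using \eqref{eq:J} and \eqref{eq:X},
\[
\E_n\|X_{n+1}\|^2\le\|X_n\|^2+C\beta_n\big(\|X_n\|^2+h^{0.99}\big).
\]
So $(\|X_n\|^2+h^{0.99})\exp(-C\sum_{j<n}\beta_j)$, stopped at $\nu$, is a supermartingale. Since $\|X_0\|\lesssim h^2$, the bound \eqref{eq:beta} gives $\E\|X_\nu\|^2\lesssim h^{0.99}$. Hence $\|X_\nu\|>h^{0.49}$ has probability $O(h^{0.01})$.

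Next write $J_j=\E_{j-1}J_j+M_j$. By \eqref{eq:J} and \eqref{eq:beta},
\[
\sum_j\|\E_{j-1}J_j\|_{\HH^\sigma}\lesssim h^{0.02},\qquad\sum_j\E\|M_j\|_{\HH^\sigma}^2\lesssim h^{0.02}.
\]
By \eqref{eq:str}, the conditional means contribute $O(h^{0.02})$ to $\|Z_\nu\|_\XX$. For the martingale part, Doob's inequality controls the supremum in $\HH^\sigma$.

For the $L^3L^\infty$ norm, recall that $L^p(L^q)$ is $2$-uniformly smooth when $2\le p,q<\infty$. Martingale differences $D_j$ in such a space satisfy $\E\|\sum D_j\|^2\lesssim\sum\E\|D_j\|^2$ \cite{Pis75}. Apply this to $D_j=\one_{\{t\ge t_j\}}S(t-t_j)M_j$, in the middle norm of \eqref{eq:str} with $\sigma'=\sigma$. We conclude that $\E\|Z_\nu\|_\XX^2\lesssim h^{0.02}$.

For small $h$, there is thus a realization in which neither of the first two conditions in \eqref{eq:stop} holds at $\nu$. Then $\nu=N$ and $\|Z_N\|_\XX\le\eta$. Lemma \ref{lm:stab} gives $\|\psi(\tau)-w^0(\tau)\|_{\HH^\sigma}\le C\eta$, and the control lies in $C_c^\infty((0,\tau)\times U)$. Choose first $a$ large, then $\eta$ small, then $N$ large. By \eqref{eq:w0}, the function $i\Gamma/(2s_0)$ is admissible. \qed

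\subsection{Global solutions: end of the proofs of Theorems \ref{tm:main1} and \ref{tm:approx}}

\begin{proof}[Proof of Theorem \ref{tm:approx}]
Let $B\subset\UU$ and $B'\subset\Omega$ be as in Lemma \ref{lm:geom}. The second part of that lemma and Proposition \ref{pr:key} show that $\UU$ is dense in $B'$. The first part and Proposition \ref{pr:key} then give $B'\subset\UU$. By iteration, $\UU$ contains every open disk in $\Omega$ centered at one of its points. So $\UU$ is relatively closed in $\Omega$. It is also open and contains $\omega$, hence $\UU=\Omega$.

Since $C_c^\infty(\Omega)$ is dense in $\HH^\sigma$, any state in $\HH^2$ can be steered arbitrarily close to any other, in arbitrarily short time. It remains to arrive exactly at time $T$. Choose a control supported in $(T/2,T)\times\omega$ that takes the zero state to within $\eta/2$ of $\psi_1$ at time $T$. By Lemma \ref{lm:stab}, there is $\eta'>0$ such that this control takes any state of $\HH^\sigma$ norm less than $\eta'$, given at any time $t_1\le T/2$, to within $\eta$ of $\psi_1$. We precede it by a control that steers $\psi_0$ into that ball at some time $t_1<T/2$.
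\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:main1}]
Apply Theorem \ref{tm:approx} with $\psi_1=0$ and $\eta$ so small that $\|\psi(T)\|_2<\|Q\|_{L^2(\R^2)}$. By Lemma \ref{lm:stab}, the same control gives this inequality for nearby data. Theorem \ref{tm:small} continues these solutions for all time.
\end{proof}

\subsection{Local null-controllability: end of the proof of Theorem \ref{tm:main2}}

We need a local result in which smallness is required only in $\HH^\sigma$. It is proved in the Appendix.

\begin{pr}\label{pr:local}
Suppose that Assumption \ref{ass} holds, and let $T>0$. There is $\delta_T>0$ such that every $\psi_0\in\HH^2$ with $\|\psi_0\|_{\HH^\sigma}\le\delta_T$ can be driven to zero at time $T$ along a solution in $C([0,T];\HH^2)$. The control lies in $C([0,T];\HH^2)$ and vanishes near $t=0$ and $t=T$.
\end{pr}

\begin{proof}[Proof of Theorem \ref{tm:main2}]
Theorem \ref{tm:approx} on $[0,T/4]$, followed by Proposition \ref{pr:local} on $[T/4,T/2]$, drives $\psi_0$ to zero. Do the same for $\overline{\psi_1}$. The equation is invariant under $(\psi,v)(t)\mapsto(\overline\psi,\overline v)(T-t)$. This turns the second trajectory into one from $0$ to $\psi_1$ on $[T/2,T]$.
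\end{proof}

\subsection{An obstruction in the disk: proof of Theorem \ref{tm:disk}}

Choose $r_0<r_1<1$ with $\omega\subset\{|x|<r_0\}$, and $\kappa>0$ with $(1+\kappa)r_1<1-\kappa$. Let $\chi$ be smooth, real and even, equal to one near $\pm1$, and supported where $1-\kappa<|\cdot|<1+\kappa$. In polar coordinates, put
\[
B_N=\chi(\sqrt{-\Delta}/N)\,\chi(-i\partial_\theta/N).
\]
This operator is self-adjoint, and it commutes with $\Delta$ and with complex conjugation.

\medskip\noindent\textbf{Step 1: Two operator bounds.} The range of $B_N$ is spanned by $O(N^2)$ eigenfunctions $g(r)e^{il\theta}$, with $|l|\ge(1-\kappa)N$ and eigenvalue $\lambda\le(1+\kappa)^2N^2$. They satisfy $(r\partial_r)^2g=(l^2-\lambda r^2)g$, and $l^2-\lambda r^2\ge c^2N^2$ for $r\le r_1$. Since $rg'/g\to|l|$ as $r\to0$, comparison in the Riccati equation gives $rg'/g\ge cN$ on $(0,r_1]$. So $|g(r)|\le(r_0/r_1)^{cN}|g(rr_1/r_0)|$ for $r\le r_0$. It follows that
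\begin{equation}\label{eq:wg}
\|B_N\one_\omega\|_{L^2\to L^2}=O(N^{-\infty}).
\end{equation}

For Lipschitz $b$ we have $\|[B_N,b]\|_{L^2\to L^2}\lesssim N^{-1}\|\nabla b\|_\infty$. For the angular factor, this follows by writing it as an integral of rotations. For the other factor, use the Helffer--Sj\"ostrand formula and $[\Delta,b]g=\operatorname{div}(g\nabla b)+\nabla b\cdot\nabla g$. Mollifying $b$ at scale $1/N$, we obtain
\begin{equation}\label{eq:comm}
\|[B_N,b]\|_{L^2\to L^2}\lesssim N^{-1/2}\|b\|_{C^{1/2}(\overline\Omega)} .
\end{equation}

\medskip\noindent\textbf{Step 2: Null-controllable data have extra decay.} Let $\psi\in C([0,T];\HH^2)$ be a controlled solution with $\psi(T)=0$. Constants may depend on $\psi$, $v$ and $T$. We have
\[
\Delta F(\psi)=2|\psi|^2\Delta\psi+\psi^2\Delta\overline\psi+G,\qquad G=2\overline\psi\,\nabla\psi\cdot\nabla\psi+4\psi|\nabla\psi|^2 .
\]
The function $G$ is bounded in $W^{1,3/2}\subset H^{1/4}=\HH^{1/4}$, so $\|B_NG\|_2\lesssim N^{-1/4}$. Also $\psi$ is bounded in $C^{1/2}$. By \eqref{eq:wg} and \eqref{eq:comm}, the function $\varphi_N=B_N\Delta\psi$ satisfies
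\[
\|L\varphi_N\|_2\lesssim\|\varphi_N\|_2+N^{-1/4}\big(1+\|v\|_{L^2(\omega)}\big),\qquad\varphi_N(T)=0 .
\]
Gronwall's inequality, backward in time, gives $\|B_N\Delta\psi_0\|_2\lesssim N^{-1/4}$.

Let $e_N$ be the normalized first eigenfunction with angular factor $e^{iN\theta}$. Its eigenvalue is $j_N^2$, where $j_N$ is the first positive zero of the Bessel function $J_N$. Since $j_N/N\to1$, we have $B_Ne_N=e_N$ for large $N$. Hence
\[
\sup_NN^{1/4}|\langle\Delta\psi_0,e_N\rangle|<\infty .
\]
These linear functionals of $\psi_0\in\HH^2$ have unbounded norms. By the Banach--Steinhaus theorem, the set where they are bounded is meagre. \qed

\appendix

\section{Appendix}

We prove Proposition \ref{pr:local}. The method is the usual perturbation of the linear control \cite{Zua90}, as in \cite{GLB25}, with the time cutoff of \cite{EZ10}.

\subsection{The linear control operator}

Let $b=\one_\omega$, and fix a nonzero $\chi\in C_c^\infty(0,T)$ with $\chi\ge0$. By duality, Assumption \ref{ass} gives observability on every time interval. So
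\[
K=\int\chi(t)S(-t)\,b\,S(t)\,dt
\]
is an isomorphism of $L^2$. The map $r\mapsto S(-r)KS(r)=\int\chi(t-r)S(-t)bS(t)\,dt$ is $C^1$ in operator norm, and hence so is its inverse. It follows that $K^{-1}$ is bounded on $\HH^2$, and by interpolation on $\HH^\sigma$.

Put $G_\varphi=\chi(t)\,b\,S(t)\varphi$. We claim that
\begin{equation}\label{eq:ctrl}
\|\DD G_\varphi\|_{C([0,T];\HH^2)}\lesssim\|\varphi\|_{\HH^2},\qquad\|\DD G_\varphi\|_\XX\lesssim\|\varphi\|_{\HH^\sigma}.
\end{equation}
The first bound follows from $\Delta\DD G_\varphi=-i\DD\partial_tG_\varphi-G_\varphi$. Interpolation with $L^2$ gives the $\HH^\sigma$ part of the second.

For the $L^3L^\infty$ part, fix $\sigma'\in(9/13,\sigma)$. Suppose that $\varphi$ is spectrally supported where $\sqrt{-\Delta}\le N$, with $N\ge1$, and let $P$ be the projector on that range. Then
\[
\DD G_\varphi=\DD PG_\varphi-i\DD\Delta^{-1}(1-P)\partial_tG_\varphi-\Delta^{-1}(1-P)G_\varphi .
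\]
We have $\|\partial_tG_\varphi\|_2\lesssim N^2\|\varphi\|_2$. By \eqref{eq:str} and $\HH^2\subset L^\infty$, each term is $O(N^{\sigma'}\|\varphi\|_2)$ in $L^3L^\infty$. A dyadic decomposition of $\varphi$ completes the proof of \eqref{eq:ctrl}.

\subsection{The nonlinear fixed point}

For $\psi\in\XX$, define
\[
\varphi(\psi)=-iK^{-1}\Big(\psi_0+i\int_0^TS(-t)F(\psi)\,dt\Big),\qquad\mathcal T\psi=S(t)\psi_0+\DD F(\psi)-\DD G_{\varphi(\psi)} .
\]
Then $\mathcal T\psi(T)=0$. By \eqref{eq:Flip} and \eqref{eq:ctrl}, $\mathcal T$ is a contraction of the closed ball of radius $r$ in $\XX$, if $r$ is small and $\|\psi_0\|_{\HH^\sigma}$ is small compared with $r$. On this ball, \eqref{eq:tame} and \eqref{eq:ctrl} give
\[
\|\mathcal T\psi\|_{L^\infty\HH^2}\le C\|\psi_0\|_{\HH^2}+Cr^2\|\psi\|_{L^\infty\HH^2}.
\]
Take $Cr^2\le1/2$. Then $\mathcal T$ preserves the part of the ball where $\|\psi\|_{L^\infty\HH^2}\le2C\|\psi_0\|_{\HH^2}$. This part is closed, by weak lower semicontinuity, so it contains the fixed point.

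For the fixed point, $F(\psi)\in L^\infty\HH^2$. Hence $\varphi(\psi)\in\HH^2$ and $\psi\in C([0,T];\HH^2)$. It solves \eqref{eq:NLS} with $v=\chi(t)S(t)\varphi(\psi)$, and $\psi(T)=0$. This proves Proposition \ref{pr:local}. \qed

\medskip
If Assumption \ref{ass} holds for a subset of $\omega$ at positive distance from $\Omega\setminus\omega$, one can instead take $b\in C^\infty(\overline\Omega)$ nonnegative, equal to one on that subset and zero outside $\omega$. The control $v=G_{\varphi(\psi)}$ then lies in $C([0,T];\HH^2)$ and vanishes outside $\omega$.

\begin{thebibliography}{ALM16}
\small

\bibitem[ALM16]{ALM16} N. Anantharaman, M. L\'eautaud and F. Maci\`a. Wigner measures and observability for the Schr\"odinger equation on the disk. \emph{Invent. Math.} 206, 2016.

\bibitem[BG80]{BG80} H. Brezis and T. Gallou\"et. Nonlinear Schr\"odinger evolution equations. \emph{Nonlinear Anal.} 4, 1980.

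\bibitem[BGT03]{BGT03} N. Burq, P. G\'erard and N. Tzvetkov. Two singular dynamics of the nonlinear Schr\"odinger equation on a plane domain. \emph{Geom. Funct. Anal.} 13, 2003.

\bibitem[BM14]{BM14} Z. Brze\'zniak and A. Millet. On the stochastic Strichartz estimates and the stochastic nonlinear Schr\"odinger equation on a compact Riemannian manifold. \emph{Potential Anal.} 41, 2014.

\bibitem[BSS12]{BSS12} M. D. Blair, H. F. Smith and C. D. Sogge. Strichartz estimates and the nonlinear Schr\"odinger equation on manifolds with boundary. \emph{Math. Ann.} 354, 2012. arXiv:1004.3976.

\bibitem[CDS10]{CDS10} R. Carles, E. Dumas and C. Sparber. Multiphase weakly nonlinear geometric optics for Schr\"odinger equations. \emph{SIAM J. Math. Anal.} 42, 2010.

\bibitem[CFS82]{CFS82} I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai. \emph{Ergodic Theory}. Springer, 1982.

\bibitem[Cor07]{Cor07} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

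\bibitem[DGL06]{DGL06} B. Dehman, P. G\'erard and G. Lebeau. Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \emph{Math. Z.} 254, 2006.

\bibitem[EZ10]{EZ10} S. Ervedoza and E. Zuazua. A systematic method for building smooth controls for smooth data. \emph{Discrete Contin. Dyn. Syst. Ser. B} 14, 2010.

\bibitem[GLB25]{GLB25} L. Gagnon and K. Le Balc'h. Control of blow-up profiles for the mass-critical focusing nonlinear Schr\"odinger equation on bounded domains. arXiv:2504.12901, 2025.

\bibitem[God11]{God11} N. Godet. Blow-up in several points for the nonlinear Schr\"odinger equation on a bounded domain. \emph{Differential Integral Equations} 24, 2011.

\bibitem[GS13]{GS13} V. Guillemin and S. Sternberg. \emph{Semi-Classical Analysis}. International Press, 2013.

\bibitem[Kav87]{Kav87} O. Kavian. A remark on the blowing-up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations. \emph{Trans. Amer. Math. Soc.} 299, 1987.

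\bibitem[Lau10]{Lau10} C. Laurent. Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \emph{ESAIM Control Optim. Calc. Var.} 16, 2010.

\bibitem[Leb92]{Leb92} G. Lebeau. Contr\^ole de l'\'equation de Schr\"odinger. \emph{J. Math. Pures Appl.} 71, 1992.

\bibitem[NX26]{NX26} J. Niu and S. Xiang. Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071, 2026.

\bibitem[Pis75]{Pis75} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 1975.

\bibitem[PR07]{PR07} F. Planchon and P. Rapha\"el. Existence and stability of the log-log blow-up dynamics for the $L^2$-critical nonlinear Schr\"odinger equation in a domain. \emph{Ann. Henri Poincar\'e} 8, 2007.

\bibitem[Sar12]{Sar12} A. Sarychev. Controllability of the cubic Schroedinger equation via a low-dimensional source term. \emph{Math. Control Relat. Fields} 2, 2012.

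\bibitem[Sog02]{Sog02} C. D. Sogge. Eigenfunction and Bochner Riesz estimates on manifolds with boundary. \emph{Math. Res. Lett.} 9, 2002. arXiv:math/0202032.

\bibitem[Wei83]{Wei83} M. I. Weinstein. Nonlinear Schr\"odinger equations and sharp interpolation estimates. \emph{Comm. Math. Phys.} 87, 1983.

\bibitem[Zua90]{Zua90} E. Zuazua. Exact controllability for the semilinear wave equation. \emph{J. Math. Pures Appl.} 69, 1990.

\bibitem[Zwo12]{Zwo12} M. Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

\bibitem[Zyg74]{Zyg74} A. Zygmund. On Fourier coefficients and transforms of functions of two variables. \emph{Studia Math.} 50, 1974.

\end{thebibliography}

\end{document}
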